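\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Sch}{\mathfrak{S}}

\begin{document}

\title{Variance of transmitted power in a single damped chaotic structure:\\ surfaces of negative curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The first two moments of the power transmitted between two points of a ray-chaotic structure are derived from the wave equation, with no random matrix or other ensemble. The structure is any smooth closed surface of negative curvature. The damping is any smooth nonnegative function that is not identically zero, and it may be confined to an arbitrarily small region. We prove that, for almost every position of source and receiver, the normalized power and its square have averages over the frequency axis, and that the relative variance equals $1-\sum w_\gamma^2/(\sum w_\gamma)^2$, where $w_\gamma$ are the intensities carried by the rays. This lies strictly below the value $1$ that random matrix theory gives in the limit of large modal overlap. The same moment formulas hold at each single high frequency, with a power-law error, for smooth averages over separated sources and receivers. For these averages they give Sabine's mean and Schroeder's unit relative variance when the damping tends to zero but stays above a large multiple of $\log\log\omega/\log\omega$. The ray sum need not converge absolutely: the late part of the response is controlled by an inequality between the $L^4$ norm of a kernel and its singular values. The regime of finite modal overlap is not covered.
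\end{abstract}

\maketitle

\section{Introduction}

The power transmitted between two points of a reverberant body fluctuates strongly with frequency and position. The size of these fluctuations has been studied in acoustics since the work of Schroeder and Lyon \cite{Schroeder}, and its modern description rests on random matrix theory (RMT). Rozhkov, Fyodorov and Weaver \cite{RFW} replaced the wave operator of a ray-chaotic body by a matrix from the Gaussian orthogonal ensemble, represented localized dampers by loss channels, and calculated the mean and the variance of the power. Their aim was to understand why measured variances \cite{LWR} fall below those of a simpler modal theory. Distributions of cross sections, and their approach to the limit of strong modal overlap, have since been obtained in the same model \cite{later}.

These results apply to a given body only if it behaves like a member of the ensemble. The simplest consequence of that hypothesis is Schroeder's law: with light damping and many overlapping modes, the relative variance of the power is $1$. We know of no derivation of this law, or of any asymptotic formula for the variance, from the wave equation of a fixed chaotic structure with weak or localized damping.

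The answer is easy to guess. One writes the Green's function as a sum over rays and treats the phases of different rays as independent, in the manner of Rayleigh \cite{Rayleigh}. There are three obstacles to a proof. The ray sum is not absolutely convergent when the damping is weak, and at frequency $\omega$ the ray approximation is controlled only up to times of order $\log\omega$. A small damper misses some rays forever. Most seriously, the variance is a fourth moment, so it is not enough that the late field carries little energy, since that energy could be concentrated. Sogge's general bound \cite{Sogge88} allows the mean fourth power of a wave on a surface to exceed its squared mean square by a factor $\omega^{1/2}$, whereas weak damping gains only a small power of $\omega$ in the available time.

The closest rigorous results are of three kinds. Lapointe, Polterovich and Safarov \cite{LPS} bounded the mean square of the off-diagonal spectral function of an undamped manifold, and asked whether it has an almost periodic expansion over rays. Ingremeau and Rivera \cite{IR} obtained Gaussian fields in negative curvature by propagating generic Lagrangian states, with the frequency sent to infinity before the propagation time. Stationary waves in open chaotic systems have been described by ray sums under a pressure condition, which makes these sums absolutely convergent \cite{open}. For the damped equation itself much is known about eigenvalues and energy decay \cite{damped,DJN}, and we shall use the control estimate of Dyatlov, Jin and Nonnenmacher \cite{DJN} to handle the undamped rays.

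The main goal of this paper is to prove the variance formula for every smooth closed surface of negative curvature and every smooth, nonnegative, nonzero damping. Let $T$ be the suitably normalized power, and let $w_\gamma$ be the intensity delivered by the ray $\gamma$. For almost every source and receiver we show that the frequency averages are
\begin{equation}
\overline{T}=\sum_\gamma w_\gamma,\qquad
\overline{T^2}=2\Bigl(\sum_\gamma w_\gamma\Bigr)^2-\sum_\gamma w_\gamma^2 .
\label{main}
\end{equation}
The new step is Lemma \ref{cluster}. It shows that once source and receiver are both averaged over, the possible concentration costs a power of $\log\omega$ instead of a power of $\omega$.

In Section II we calculate the two moments at a fixed high frequency, averaged over positions. In Section III we fix the positions and average over frequency, as is done in experiments. There we also answer the question of Ref.~\cite{LPS} for almost every pair of points on these surfaces. Section IV treats the relative variance and compares it with RMT, and Section V is a summary. Three auxiliary estimates are proved in the Appendices.

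\section{Ray calculation for mean and mean squared power}

\subsection{The system}

Throughout, $X$ is a smooth, closed, connected Riemannian surface with Gauss curvature $\mathcal K\le-k_0^2<0$, area $|X|$ and distance $d$. The damping is $\kappa a(x)$, where
\[
a\in C^\infty(X),\qquad a\ge0,\qquad a\not\equiv0,\qquad 0<\kappa\le1 .
\]
The size of $a$ is arbitrary; the parameter $\kappa$ serves to track the limit of weak damping. The wave operator is $\mathcal L=\partial_t^2+2\kappa a\,\partial_t-\Delta$, and the response at $x$ to a harmonic source at $y$ is the kernel of
\[
G=P^{-1},\qquad P=-\Delta-\omega^2-2i\omega\kappa a .
\]
The inverse exists for $\omega>0$. Indeed, $Pu=0$ forces $au=0$, and then $u=0$ by unique continuation. We remove the smooth frequency dependence by defining the amplitude and the transmitted power as
\begin{equation}
g_\omega(x,y)=e^{-i\pi/4}\sqrt{8\pi\omega}\;G(x,y),\qquad T=|g_\omega(x,y)|^2,\qquad x\ne y .
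\end{equation}

A ray $\gamma$ is a geodesic from $y$ to $x$. On the universal cover $\widetilde X$ there is one ray for each image of $y$. Distinct images are at least a fixed distance apart, and at most $Ce^{CR}$ rays are shorter than $R$. Let $\ell_\gamma$ be the length of the ray, and let $J_\gamma=J(\ell_\gamma)$ be its geometric spreading, where $J''+\mathcal KJ=0$ along $\gamma$, $J(0)=0$ and $J'(0)=1$. Then $J_\gamma\ge k_0^{-1}\sinh k_0\ell_\gamma\ge\ell_\gamma$. We put
\begin{equation}
w_\gamma=\frac1{J_\gamma}\exp\Bigl\{-2\kappa\int_\gamma a\Bigr\},\qquad
W_1(x,y)=\sum_\gamma w_\gamma,\qquad W_2(x,y)=\sum_\gamma w_\gamma^2 .
\end{equation}
Let $Y_\delta$ be the set of pairs with $d(x,y)\ge\delta$, where $0<\delta<1$. Positive constants $C,c$ do not depend on $\omega$, $\kappa$ or the cutoff time $R$ introduced below. Constants in exponents depend only on $X$ and $a$. Prefactors may also depend on $\delta$ and on test functions.

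\subsection{Basic definitions and identities}

We write $\|\cdot\|$ for the $L^2$ norm and the operator norm. For an operator $A$, $\|A\|_{L^4}$ is the norm of its kernel in $L^4(X\times X)$, and $\|A\|_{\Sch^p}$ is the $\ell^p$ norm of its singular values. Thus $\|A\|_{\Sch^2}$ is the $L^2$ norm of the kernel, and $\|A\|_{\Sch^4}^2\le\|A\|\,\|A\|_{\Sch^2}$. Let $\phi_j$ be a real orthonormal basis with $-\Delta\phi_j=\lambda_j^2\phi_j$, $\lambda_j\geq 0$.

We quote three known results. The first is the local Weyl bound \cite{Hormander}:
\begin{equation}
\sum_{m\le\lambda_j<m+1}\phi_j(x)^2\le C(m+1).
\label{weyl}
\end{equation}
The second concerns the geodesic flow. It is ergodic for the Liouville probability measure $\mu$, and the set of initial conditions with $\int_0^ta(\gamma(s))\,ds\le\frac t2|X|^{-1}\int_Xa$ has measure at most $Ce^{-ct}$ \cite{Kifer}. Consequently, for some $\beta>0$, the mean energy of the rays obeys
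\begin{equation}
E(t)=\int\exp\Bigl\{-2\kappa\int_0^ta(\gamma(s))\,ds\Bigr\}d\mu\le Ce^{-\beta\kappa t}.
\label{decay}
\end{equation}
The third is Theorem 2 of Ref.~\cite{DJN}: there is $\omega_0$ such that for $\omega\ge\omega_0$ and $u\in H^2(X)$,
\begin{equation}
\|u\|\le C\|au\|+C\,\frac{\log\omega}{\omega}\,\|(\Delta+\omega^2)u\| .
\label{djn}
\end{equation}
We enlarge $\omega_0$ when necessary. If $Pu=f$, Eq.~(\ref{djn}) gives $\|u\|\le C\log\omega\,(\|au\|+\|f\|/\omega)$. The imaginary part of $\langle Pu,u\rangle$ gives $\|au\|^2\le C\|f\|\|u\|/(\kappa\omega)$. Together they yield
\begin{equation}
\|G\|\le\frac{C(\log\omega)^2}{\kappa\omega}.
\label{resolvent}
\end{equation}

The impulse response $S(t)$ is defined by $\mathcal LS=0$, $S(0)=0$, $S'(0)=I$. Energy does not increase, so $\|S'(t)\|\le1$ and $\|S(t)\|\le t$. The kernels of $G$ and $S(t)$ are symmetric (reciprocity), and the latter vanishes for $d(x,y)>t$.

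Let $R\ge1$. A \emph{window} is a real smooth function $\psi$ on $[0,\infty)$ that vanishes for $t\ge R+1$ and is bounded, with each of its derivatives, independently of $R$. It is \emph{delayed} if it vanishes on $[0,1]$. The basic example is $\chi_R(t)=\chi(t-R)$, where $\chi$ is smooth and nonincreasing, equal to $1$ for $t\le0$ and to $0$ for $t\ge1$. Define
\[
S[\psi]=\int_0^\infty\psi(t)e^{i\omega t}S(t)\,dt,\qquad
\Sigma[\psi](x,y)=\sum_\gamma\psi(\ell_\gamma)\sqrt{w_\gamma}\,e^{i\omega\ell_\gamma}.
\]
Integration by parts gives
\begin{equation}
PS[\psi]=\psi(0)I-2i\omega S[\psi']-S[\psi'']+2\kappa aS[\psi'] .
\label{PS}
\end{equation}
The terms of $|\Sigma[\psi]|^2$ and $|\Sigma[\psi]|^4$ in which the rays are paired add up to
\[
M_1[\psi]=\sum_\gamma\psi(\ell_\gamma)^2w_\gamma,\qquad
M_2[\psi]=2M_1[\psi]^2-\sum_\gamma\psi(\ell_\gamma)^4w_\gamma^2 .
\]
We use this notation for any bounded $\psi$.

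Finally, let $S_0$ be the impulse response for $\kappa=0$, so that $S_0'(t)=\cos(t\sqrt{-\Delta})$. If $\sigma$ is a real even Schwartz function whose Fourier transform $\hat\sigma$ has compact support, then
\begin{equation}
\sigma_\omega\equiv\sum_\pm\sigma(\sqrt{-\Delta}\pm\omega)
=\frac2\pi\int_0^\infty\hat\sigma(t)\cos(\omega t)\,S_0'(t)\,dt
=\frac2\pi\bigl(\omega\,\mathrm{Im}\,S_0[\hat\sigma]-\mathrm{Re}\,S_0[\hat\sigma']\bigr).
\label{multiplier}
\end{equation}

\subsection{Summing over the early arrivals}

The three lemmas of this subsection also hold for $\kappa=0$. The first two are of a standard type and are proved in Appendices \ref{appA} and \ref{appB}.

\begin{lemma}\label{rays}
As a function of its end points, each ray with $\ell_\gamma\ge\delta$ satisfies $|\nabla\log w_\gamma|\le C$. For all $x,y$ and $t\ge1$,
\[
\sum_{t\le\ell_\gamma\le t+1}w_\gamma\le Ce^{-\beta\kappa t}.
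\]
In particular, for $\kappa>0$ we have $W_1\le C/\kappa$ and $|\nabla W_1|\le C/\kappa$ on $Y_\delta$.
\end{lemma}

\begin{lemma}\label{parametrix}
For a window $\psi$, $\omega\ge1$ and $x\ne y$,
\[
\bigl|e^{-i\pi/4}\sqrt{8\pi\omega}\,S[\psi](x,y)-\Sigma[\psi](x,y)\bigr|\le Ce^{CR}\,\omega^{-1}d(x,y)^{-3/2}.
\]
For a delayed window the factor $d(x,y)^{-3/2}$ can be omitted.
\end{lemma}

The next lemma removes the unpaired terms. It is a quantitative form of the familiar fact that two unit vectors in the plane are determined by their sum, unless the sum is zero \cite{Zygmund}.

\begin{lemma}\label{pairing}
Let $\psi$ be a window, $p=1$ or $2$, and $\omega,\Omega\ge1$.

(a) If $f\in C^1(X\times X)$ is supported in $Y_\delta$, then
\[
\Bigl|\iint f\,\bigl(|\Sigma[\psi]|^{2p}-M_p[\psi]\bigr)\,dx\,dy\Bigr|\le Ce^{CR}\omega^{-1/7}.
\]
For a delayed window no condition on the support of $f$ is needed.

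(b) We have
\[
\iint_{Y_\delta}\ \sup_{\Omega\le\Omega'\le2\Omega}\Bigl|\frac1\Omega\int_\Omega^{\Omega'}\bigl(|\Sigma[\psi]|^{2p}-M_p[\psi]\bigr)d\omega\Bigr|\,dx\,dy\le Ce^{CR}\Omega^{-1/14}.
\]

(c) For almost every $(x,y)$, the equality $\ell_{\gamma_1}+\ell_{\gamma_2}=\ell_{\gamma_3}+\ell_{\gamma_4}$ holds only if $(\gamma_3,\gamma_4)$ is a permutation of $(\gamma_1,\gamma_2)$.
\end{lemma}

\begin{proof}
Fix $y$, and lift $x$ to $\widetilde X$ with a partition of unity. The difference $|\Sigma[\psi]|^4-M_2[\psi]$ consists of at most $Ce^{CR}$ terms with phases $\omega\Phi$, where
\[
\Phi(x)=d(x,y_1)+d(x,y_2)-d(x,y_3)-d(x,y_4),
\]
the $y_i$ are images of $y$, and $(y_3,y_4)$ is not a permutation of $(y_1,y_2)$. The phases for $p=1$ have the same form, with $y_2=y_4=y_1$. We claim that
\begin{equation}
\Bigl|\int b\,e^{i\nu\Phi}dx\Bigr|\le Ce^{CR}\|b\|_{C^1}|\nu|^{-1/7}
\label{osc}
\end{equation}
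for real $\nu\ne0$ and for $b$ supported in the set where $\delta/2\le d(x,y_i)\le R+2$ for all $i$. Only $|\nu|>1$ needs proof.

One of the four points does not occur in the opposite pair, and by symmetry we may suppose $y_1\ne y_3,y_4$. Regard the unit vectors $\xi_i=\nabla_xd(x,y_i)$ as complex numbers, and put $z=\nabla\Phi=\xi_1+\xi_2-\xi_3-\xi_4$. Expanding the left side gives
\[
(\xi_1-\xi_3)(\xi_1-\xi_4)(\xi_1+\xi_2)^*=\xi_1z(\xi_1+\xi_2)^*+\xi_3\xi_4z^*-z ,
\]
and the right side has modulus at most $4|z|$. Hence, if $|\nabla\Phi|\le2s$ with $s<1$, there are distinct images $y_i,y_j$ for which $\xi_i$ is within $2s^{1/3}$ of $\pm\xi_j$.

In that case $y_j$ lies within $Ce^{CR}s^{1/3}$ of the complete geodesic through $x$ and $y_i$, since Jacobi fields grow at most exponentially. The map $\exp_{y_i}^{-1}$ does not increase distances, and $d(y_i,y_j)\ge c$. So $x$ lies in a double sector with vertex $y_i$, axis through $y_j$, and opening $Ce^{CR}s^{1/3}$. The part of the support of $b$ where $|\nabla\Phi|\le2s$ therefore has area at most $Ce^{CR}s^{1/3}$.

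Split $b$ with the cutoff $\chi(|\nabla\Phi|/s-1)$. In the part where $|\nabla\Phi|\ge s$, integrate by parts along $\nabla\Phi/|\nabla\Phi|^2$. The Hessian of $\Phi$ is bounded on the support of $b$, so the whole integral is at most $Ce^{CR}\|b\|_{C^1}(s^{1/3}+|\nu|^{-1}s^{-2})$. The choice $s=|\nu|^{-3/7}$ proves Eq.~(\ref{osc}).

By Lemma \ref{rays} the amplitudes of the terms in (a) are bounded in $C^1$, and (a) follows. In (b), the frequency integral of each term is at most $C(1+\Omega^2\Phi^2)^{-1/2}$. Take a cutoff $b\ge0$ in Eq.~(\ref{osc}) that equals $1$ where all $d(x,y_i)$ lie in $[\delta,R+1]$. Then
\[
\int\frac{b\,dx}{1+\Omega^2\Phi^2}=\frac1{2\Omega}\int_{-\infty}^{\infty}d\nu\,e^{-|\nu|/\Omega}\int b\,e^{i\nu\Phi}dx\le Ce^{CR}\Omega^{-1/7},
\]
and the Cauchy--Schwarz inequality gives (b). Letting $\Omega\to\infty$ in the last formula shows that each $\Phi$ vanishes only on a null set, which is (c).
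\end{proof}

We now fix $\alpha>0$ so small that $\alpha\beta\le1/8$ and $\alpha C\le1/56$ for the constants in the exponents of Lemmas \ref{parametrix} and \ref{pairing}. For the rest of the main text,
\begin{equation}
\omega\ge\omega_0,\qquad \tfrac12\alpha\log\omega\le R\le\alpha\log\omega .
\label{R}
\end{equation}
All the errors above are then negative powers of the frequency. The one in Lemma \ref{pairing}(a) is $O(\omega^{-1/8})$.

\subsection{Bounding the late field}

It remains to control $G-S[\chi_R]$, for which we have no ray description. For an integer $m\ge0$, let $\Pi_m$ be the projector onto the modes with $m\le\lambda_j<m+1$, and set
\[
B_m=\sup_{\|u\|=1}\ \sum_{j,k,l}\Bigl|\int u\,\phi_j\phi_k\phi_l\,dx\Bigr|^2,
\]
where $j,k,l$ run over these modes.

\begin{lemma}\label{cluster}
Every operator $A=\Pi_mA\Pi_n$ satisfies
\[
\|A\|_{L^4}\le(B_mB_n)^{1/8}\|A\|_{\Sch^4},\qquad\text{and}\qquad B_m\le C(m+2)\log(m+2).
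\]
\end{lemma}

\begin{proof}
Take the singular value decomposition $A(x,y)=\sum_is_iu_i(x)v_i^*(y)$. Put $U_{ijkl}=\int u_iu_ju_k^*u_l^*$, and define $V_{ijkl}$ from the $v_i$ in the same way. Then
\begin{equation}
\|A\|_{L^4}^4=\sum s_is_js_ks_l\,U_{ijkl}V^*_{ijkl}
\le\Bigl(\sum s_is_js_ks_l|U_{ijkl}|^2\Bigr)^{1/2}\Bigl(\sum s_is_js_ks_l|V_{ijkl}|^2\Bigr)^{1/2}.
\label{svd}
\end{equation}
We use $s_is_js_ks_l\le(s_i^4+s_j^4+s_k^4+s_l^4)/4$. The sum defining $B_m$ is the squared Hilbert--Schmidt norm of a trilinear form, so it does not depend on the orthonormal bases chosen in its three arguments. Both $\{u_i\}$ and $\{u_i^*\}$ are orthonormal systems in the range of $\Pi_m$. Hence the sum of $|U_{ijkl}|^2$ over any three indices is at most $B_m$, and the right side of Eq.~(\ref{svd}) is at most $(B_mB_n)^{1/2}\sum s_i^4$. The bound on $B_m$ is proved in Appendix \ref{appC}.
\end{proof}

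The argument is related to the majorant property of Hardy and Littlewood for even exponents \cite{HL}. For $A$ of rank one the lemma is Sogge's $L^4$ bound \cite{Sogge88}, up to a logarithm. Frank and Sabin \cite{FS} extended that bound to operators of higher rank by estimating the density $A(x,x)$. Here we need the whole kernel.

\begin{lemma}\label{late}
Under the conditions (\ref{R}), the late field $K=G-S[\chi_R]$ satisfies
\[
\sqrt\omega\,\|K\|_{L^4}\le C\kappa^{-1}(\log\omega)^5\,\omega^{-c\kappa}.
\]
\end{lemma}

\begin{proof}
Let $\psi$ be one of the first four derivatives of $\chi_R$. It is a delayed window supported in $[R,R+1]$. One integration by parts and the energy bounds give $\|\omega S[\psi]\|\le CR$. Lemmas \ref{rays}, \ref{parametrix} and \ref{pairing}(a), with $f=1$, give
\[
\|\omega S[\psi]\|_{\Sch^2}^2\le C\omega\bigl(e^{-\beta\kappa R}+\omega^{-1/8}\bigr)\le C\omega e^{-\beta\kappa R}.
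\]
Therefore
\[
\|\omega S[\psi]\|_{\Sch^4}\le C\eta,\qquad \eta=R^{1/2}\omega^{1/4}e^{-\beta\kappa R/4}.
\]
By Eq.~(\ref{PS}),
\[
PK=F,\qquad F=2i\omega S[\chi_R']+S[\chi_R'']-2\kappa aS[\chi_R'],
\]
and by reciprocity $KP=F^T$. The product $FP$ is computed from the transpose of Eq.~(\ref{PS}), and $K=GF$ is estimated by Eq.~(\ref{resolvent}). We obtain
\begin{equation}
\|F\|_{\Sch^4}\le C\eta,\qquad \|FP\|_{\Sch^4}\le C\omega\eta,\qquad
\|K\|_{\Sch^4}\le\frac{C(\log\omega)^2}{\kappa\omega}\,\eta .
\label{three}
\end{equation}

To localize $K$ in the undamped spectrum we introduce $D=\omega^{-1}(-\Delta-\omega^2)-i$. It commutes with every $\Pi_m$, and
\[
\|D^{-1}\Pi_m\|\le\frac{C}{(1+|m-\omega|)(1+m/\omega)} .
\]
On the other hand $D=\omega^{-1}P+q$ with the bounded function $q=2i\kappa a-i$. Thus
\[
DKD=\omega^{-2}FP+\omega^{-1}Fq+\omega^{-1}qF^T+qKq ,
\]
and $DKD$ obeys the last bound in Eq.~(\ref{three}). Now apply Lemma \ref{cluster} to each block $\Pi_mK\Pi_n=D^{-1}\Pi_m(DKD)\Pi_nD^{-1}$ and sum:
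\[
\|K\|_{L^4}\le\Bigl(\sum_mB_m^{1/8}\|D^{-1}\Pi_m\|\Bigr)^2\|DKD\|_{\Sch^4}
\le C\omega^{1/4}(\log\omega)^{9/4}\,\frac{(\log\omega)^2}{\kappa\omega}\,\eta .
\]
Inserting $\eta$ proves the lemma with $c=\alpha\beta/8$.
\end{proof}

\subsection{Moments at a fixed frequency}

Lemmas \ref{parametrix} and \ref{late} show that the truncated ray sum approximates the true response in the fourth mean:
\begin{equation}
\|g_\omega-\Sigma[\chi_R]\|_{L^4(Y_\delta)}\le C\kappa^{-1}(\log\omega)^5\omega^{-c\kappa}.
\label{approx}
\end{equation}

\begin{theorem}\label{fixedfreq}
Let $X$ and $a$ be as in Section II\,A. There are $c,\omega_0>0$ such that, for every $f\in C^1(X\times X)$ vanishing near the diagonal, all $0<\kappa\le1$ and all $\omega\ge\omega_0$,
\[
\Bigl|\iint f\,(T-W_1)\,dx\,dy\Bigr|+\Bigl|\iint f\,(T^2-2W_1^2+W_2)\,dx\,dy\Bigr|
\le C_f\,\kappa^{-4}(\log\omega)^{20}\,\omega^{-c\kappa}.
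\]
\end{theorem}

\begin{proof}
Choose $\delta$ with $f$ supported in $Y_\delta$. Lemmas \ref{rays} and \ref{pairing}(a), with a test function majorizing the indicator of $Y_\delta$, give $\|\Sigma[\chi_R]\|_{L^4(Y_\delta)}\le C\kappa^{-1/2}$. By Eq.~(\ref{approx}) and H\"older's inequality, $T^p$ can be replaced by $|\Sigma[\chi_R]|^{2p}$ within the stated error. Lemma \ref{pairing}(a) replaces this by $M_p[\chi_R]$. Finally, $|M_p[\chi_R]-M_p[1]|\le C\kappa^{-2}e^{-\beta\kappa R}$ on $Y_\delta$, by Lemma \ref{rays}.
\end{proof}

\section{Frequency averages for fixed source and receiver}

\subsection{Moments and distribution}

The overbar denotes the average $\overline F=\lim_{\Omega\to\infty}\Omega^{-1}\int_{\omega_0}^\Omega F\,d\omega$, in which the lower limit is immaterial.

\begin{theorem}\label{fixedpos}
Let $X$ and $a$ be as in Section II\,A, and fix $0<\kappa\le1$. For almost every $(x,y)$ the following averages exist, and
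\begin{equation}
\overline{|g_\omega-\Sigma[\chi_L]|^4}\le2\Bigl(\sum_{\ell_\gamma\ge L}w_\gamma\Bigr)^2,\qquad L=1,2,\dots,
\label{B4}
\end{equation}
\begin{equation}
\overline T=W_1,\qquad
\overline{T(\omega)T(\omega+\nu)}=W_1^2+\Bigl|\sum_\gamma w_\gamma e^{i\nu\ell_\gamma}\Bigr|^2-W_2\qquad(\nu\in\mathbb R).
\label{cov}
\end{equation}
In particular Eq.~(\ref{main}) holds. If moreover the metric is real analytic, then for almost every $(x,y)$ the distribution of $g_\omega$, with $\omega$ uniform in $[\omega_0,\Omega]$, converges as $\Omega\to\infty$ to that of
\begin{equation}
\sum_\gamma\sqrt{w_\gamma}\,e^{i\theta_\gamma},
\label{walk}
\end{equation}
where the phases $\theta_\gamma$ are independent and uniform.
\end{theorem}

\begin{proof}
In this proof all constants may depend on $\kappa$. Fix $L$ and $\delta$. For large $n$ put $\Omega=2^n$ and $R=\alpha\log\Omega$, so that Eq.~(\ref{R}) holds throughout $[\Omega,2\Omega]$. Let
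\[
Z_n(x,y)=\sup_{\Omega\le\Omega'\le2\Omega}\Bigl|\frac1\Omega\int_\Omega^{\Omega'}\bigl(|g_\omega-\Sigma[\chi_L]|^4-M_2[1-\chi_L]\bigr)d\omega\Bigr| .
\]
We repeat the three steps of the proof of Theorem \ref{fixedfreq} for the window $\chi_R-\chi_L$, using Lemma \ref{pairing}(b) in the second step. This gives $\iint_{Y_\delta}Z_n\le C2^{-cn}$. Hence $\sum_nZ_n$ is finite almost everywhere, and $Z_n\to0$. Adding the dyadic blocks shows that the left side of Eq.~(\ref{B4}) exists and equals $M_2[1-\chi_L]$. A countable union of null sets covers all $L$ and a sequence $\delta\to0$.

The right side of Eq.~(\ref{B4}) tends to zero as $L\to\infty$. By H\"older's inequality, the averages in Eq.~(\ref{cov}) therefore exist and are the limits of the same averages for the finite sums $\Sigma[\chi_L]$. By Lemma \ref{pairing}(c) only paired rays contribute to the latter. The two pairings give the first two terms of Eq.~(\ref{cov}), and $W_2$ corrects the double counting of four equal rays.

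For an analytic metric, consider a finite sum $\sum n_id(x,y_i)$ over distinct images, with nonzero integers $n_i$. It is analytic in $x$ on the connected set $\widetilde X\setminus\{y_i\}$. It is not identically zero, because it is not differentiable at $y_1$, and so it vanishes only on a null set. The lengths $\ell_\gamma$ are thus rationally independent for almost every $(x,y)$. The Kronecker--Weyl theorem gives the limiting distribution of each $\Sigma[\chi_L]$, and Eq.~(\ref{B4}) allows us to let $L\to\infty$.
\end{proof}

\subsection{Special case of zero damping. The spectral function}

Without damping the mean power is infinite, and the natural object is the spectral function
\[
N(\omega;x,y)=\sum_{0<\lambda_j<\omega}\phi_j(x)\phi_j(y).
\]
Problem 3.3.1 of Ref.~\cite{LPS} asks whether, for every $x$ and almost every $y$, the rescaled spectral function is represented by its ray series in a Besicovitch space $B^p$ for some $p\ge1$. This was shown there for round spheres and flat two-dimensional tori. We obtain $p=4$ on surfaces of negative curvature, for almost every pair instead of every $x$.

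\begin{theorem}\label{spectral}
Let $X$ be as in Section II\,A. For almost every $(x,y)$ and all integers $L\ge1$,
\[
\limsup_{\Omega\to\infty}\frac1\Omega\int_{1}^\Omega\Bigl|\frac{N(\omega;x,y)}{\sqrt\omega}-\frac2{(2\pi)^{3/2}}\sum_\gamma\chi_L(\ell_\gamma)\frac{\sin(\omega\ell_\gamma-\pi/4)}{\ell_\gamma\sqrt{J_\gamma}}\Bigr|^4d\omega\le\frac C{L^2}.
\]
\end{theorem}

\begin{proof}
Set $\kappa=0$ and use the same dyadic blocks and the same $R$. Define $\rho$ by $\hat\rho(t)=\chi(2|t|-1)$. Convolving the indicator of $[-\omega,\omega]$ with $R\rho(R\,\cdot)$ and evaluating at $\sqrt{-\Delta}$ gives
\[
N_R=\frac2\pi\int_0^\infty\hat\rho(t/R)\,\frac{\sin\omega t}t\,S_0'(t)\,dt .
\]
On $Y_\delta$ we may replace $\hat\rho(t/R)/t$ by a window $\psi$ that agrees with it for $t\ge\delta/2$. Integration by parts and Lemma \ref{parametrix} give
\[
\omega^{-1/2}N_R=2(2\pi)^{-3/2}\,\mathrm{Im}\bigl(e^{-i\pi/4}\Sigma[\psi]\bigr)+O(\omega^{-1/2}).
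\]
Subtracting the sum in the theorem leaves the window $(\hat\rho(t/R)-\chi_L(t))/t$. For large $R$ it has $M_2\le C/L^2$, by Lemma \ref{rays}. As before, Lemma \ref{pairing}(b) proves the assertion with $N_R$ in place of $N$.

It now suffices to show that
\begin{equation}
\omega^{-2}\|N-N_R\|_{L^4}^4\le CR^{-2}.
\label{NNR}
\end{equation}
Indeed, on the $n$th block the right side is $C/n^2$. This is summable, so the block averages of $\omega^{-2}|N-N_R|^4$ tend to zero almost everywhere.

The constant mode is negligible. For the other modes, the coefficient $p_j$ of $\phi_j(x)\phi_j(y)$ in $N-N_R$ satisfies $|p_j|\le h(R(\lambda_j-\omega))$, where $h(s)=2\int_{|s|}^\infty|\rho|$ decreases rapidly. Choose an even Schwartz function $\sigma\ge h$ with $\hat\sigma$ supported in $[-1,1]$; a weighted sum of integer translates of one nonnegative function of this kind will do. Since
\[
\Bigl\|\sum_jp_j\phi_j(x)\phi_j(y)\Bigr\|_{L^4}^4=\sum p_ip_jp_kp_l\Bigl(\int\phi_i\phi_j\phi_k\phi_l\Bigr)^2,
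\]
the norm can only grow if the $p_j$ are replaced by majorants of $|p_j|$. So we need only estimate the operator (\ref{multiplier}) for the function $\sigma(R\,\cdot)$, whose transform is $R^{-1}\hat\sigma(t/R)$.

Split $\hat\sigma(t/R)$ with the cutoff $\chi_1(|t|)$. The part near $t=0$ stays in a bounded set of test functions. By Eq.~(\ref{weyl}) and Lemma \ref{parametrix} its kernel is $O(\min\{\omega,(\omega/d)^{1/2}\})$, and the fourth power has integral $O(\omega^2\log\omega)$. The other part is a delayed window, for which Lemmas \ref{rays}, \ref{parametrix} and \ref{pairing}(a) give $O(\omega^2R^2)$. Multiplying by $R^{-4}$ proves Eq.~(\ref{NNR}).
\end{proof}

\section{Relative variance}

We return to $\kappa>0$ and write $\mathcal A=\kappa\int_Xa\,dx$ for the total absorption.

\begin{theorem}\label{variance}
Let $X$ and $a$ be as in Section II\,A.

(a) For each $\kappa$ and almost every $(x,y)$,
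\begin{equation}
\frac{\overline{T^2}}{\overline T^{\,2}}-1=1-\frac{W_2}{W_1^2}<1 .
\label{relvar}
\end{equation}

(b) As $\kappa\to0$, uniformly on each $Y_\delta$,
\begin{equation}
W_1\sim\frac\pi{\mathcal A},\qquad
\frac{W_2}{W_1^2}\sim\frac{\mathcal A^2}{\pi^2}\sum_\gamma J_\gamma^{-2},
\label{weak}
\end{equation}
and the last sum is finite. For $x\ne y$, the random series (\ref{walk}) divided by $\sqrt{W_1}$ tends in law to a standard complex Gaussian.

(c) There is $C_0=C_0(X,a)$ with the following property. Let $\langle\cdot\rangle$ be the average over $(x,y)$ with a $C^1$ probability density vanishing near the diagonal. If $\omega\to\infty$ and $\kappa\to0$ with $\kappa\ge C_0\log\log\omega/\log\omega$, then
\[
\langle|G(x,y)|^2\rangle\sim\frac1{8\omega\mathcal A},\qquad
\frac{\langle T^2\rangle}{\langle T\rangle^2}-1\longrightarrow1 .
\]
\end{theorem}

\begin{proof}
Part (a) is contained in Theorem \ref{fixedpos}. For (b), take continuous functions $f_1,f_2$ on $X$. The area element in polar coordinates on $\widetilde X$ is $J\,dr\,d\theta$, so
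\[
\kappa\iint f_1(y)f_2(x)W_1\,dx\,dy
=2\pi|X|\int d\mu\,f_1(\gamma(0))\int_0^\infty\exp\Bigl\{-2\kappa\int_0^{s/\kappa}a(\gamma(t))\,dt\Bigr\}f_2(\gamma(s/\kappa))\,ds .
\]
By Birkhoff's theorem, for almost every ray the exponential tends to $\exp\{-2s|X|^{-1}\int a\}$ locally uniformly in $s$, and $f_2(\gamma(s/\kappa))$ tends weakly to the mean of $f_2$. Large $s$ is controlled by Eq.~(\ref{decay}). Hence $\kappa W_1$ tends weakly to the constant $\pi/\int a$. By Lemma \ref{rays} the functions $\kappa W_1$ are bounded and equicontinuous away from the diagonal, so the convergence is uniform on $Y_\delta$.

The series $\sum J_\gamma^{-2}$ converges uniformly on $Y_\delta$, by Lemma \ref{rays} with $\kappa=0$ and the exponential growth of $J_\gamma$. Therefore $W_2$ tends to it uniformly. Since $W_2/W_1^2\to0$, Lyapunov's central limit theorem gives the Gaussian limit.

In (c) the error in Theorem \ref{fixedfreq} is $O((\log\omega)^{24-cC_0})$. It tends to zero when $C_0>24/c$, and (b) completes the proof.
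\end{proof}

Part (c) gives Sabine's formula for the mean and Schroeder's law for the variance, for the wave equation of one fixed chaotic structure.

We can now compare with RMT. For uniform damping, expansion of the exact result of Ref.~\cite{RFW} gives the relative variance $1+6/\epsilon+O(\epsilon^{-2})$, where $\epsilon$ measures the modal overlap. In our notation $\epsilon=\omega\mathcal A$, so at fixed damping the RMT value tends to $1$ at high frequency. Equation (\ref{relvar}) shows that the true limit is smaller by the reciprocal of $W_1^2/W_2$, the effective number of rays. That short rays cause departures from RMT is well known in the physics literature \cite{short}. Here the departure is found exactly, and Eq.~(\ref{weak}) shows that it is of second order in the absorption. Its sign is that of the discrepancy reported in Ref.~\cite{LWR}. Those measurements were made in a three-dimensional solid at finite overlap, however, and we do not claim to account for them.

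Theorems \ref{fixedfreq} and \ref{fixedpos} also cover a class of billiards with walls. Take a compact hyperbolic polygon whose angles are submultiples of $\pi$, with Dirichlet or Neumann conditions and with $a$ supported in the interior. Its reflection group has a torsion-free, orientation-preserving normal subgroup of finite index, which defines a closed surface. The Green's function of the polygon is a finite signed sum of Green's functions of that surface. If $y$ stays away from the walls, Eq.~(\ref{approx}) applies to each term and the images of $y$ are uniformly separated. Lemma \ref{pairing} then holds with the same proof, since the signs play no role in it. The two theorems follow, with $\gamma$ running over the billiard trajectories and with $f$ vanishing also near the walls.

\section{Conclusions}

The mean and the variance of the transmitted power at high frequency have been derived from the damped wave equation on closed surfaces of negative curvature. No ensemble is used, and no lower bound is placed on the size or strength of a fixed smooth damper. The early response is a sum over rays whose unpaired terms average out. The late response has small singular values, and Lemma \ref{cluster} converts this into a small fourth moment. The result agrees with the large-overlap limit of RMT as the damping tends to zero, and gives the exact correction when it does not.

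Two limitations remain. The proof is two-dimensional, since it depends on the loss in Lemma \ref{late} being only logarithmic. It also requires the decay time to be shorter than about $\log\omega/\log\log\omega$, so the number of overlapping modes tends to infinity. A derivation of the finite-overlap formulas of Ref.~\cite{RFW} for an individual chaotic structure is not achieved here.

\appendix

\section{Intensities of the rays}\label{appA}

We prove Lemma \ref{rays}, which is a form of the bounded distortion property of hyperbolic flows. Consider a ray of length $\ell\ge\delta$. Comparison for the Riccati equation gives $J'/J\ge k_0$ along it, and $J'(\ell)/J(\ell)\le C$. If $x$ moves along the ray, $\log w_\gamma$ changes at the bounded rate $-J'(\ell)/J(\ell)-2\kappa a(x)$.

If $x$ moves with unit speed on the circle about $y$, the point $\gamma(s)$ moves with speed $J(s)/J(\ell)\le e^{-k_0(\ell-s)}$. So $\int_\gamma a$ changes at a bounded rate, and the rate of change $\dot{\mathcal K}(s)$ of the curvature satisfies $\int_0^\ell|\dot{\mathcal K}|\,ds\le C$. Let $J_*$ solve the Jacobi equation with $J_*(\ell)=0$, $J_*'(\ell)=-1$. Variation of constants and constancy of the Wronskian give
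\[
\dot J(\ell)=-\int_0^\ell\dot{\mathcal K}\,JJ_*\,ds,\qquad J(\ell)=J'J_*-JJ_*'\ge2k_0JJ_* .
\]
Hence $|\dot J(\ell)|\le CJ(\ell)$. The Wronskian also shows that $J_*(0)=J(\ell)$, so $w_\gamma$ is symmetric in its end points. This proves the gradient bound.

Now move $x$ and $y$ within discs of a fixed radius, smaller than $1/4$ and than the injectivity radius. Each length changes by at most $1/2$, and each $w_\gamma$ with $\ell_\gamma\ge1$ changes by a bounded factor. Averaging over the discs and using polar coordinates,
\[
\sum_{t\le\ell_\gamma\le t+1}w_\gamma\le C\iint_{X\times X}\ \sum_{t-1/2\le\ell_\gamma\le t+3/2}w_\gamma\,dx\,dy
=2\pi C|X|\int_{t-1/2}^{t+3/2}E(s)\,ds .
\]
Equation (\ref{decay}) gives the required bound. The rays shorter than $1$ are bounded in number and have $w_\gamma\le1/\delta$ on $Y_\delta$. The bounds on $W_1$ and its gradient follow by summation.

\section{Ray expansion of the impulse response}\label{appB}

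We prove Lemma \ref{parametrix} by Hadamard's construction on the universal cover, as in the work of B\'erard \cite{Berard}, with the damping term included. On $\widetilde X$ write $x=\exp_yv$, $r=|v|$, $\Theta=J/r\ge1$ and $Q=t^2-r^2$. For $t>0$ and smooth $U$,
\[
\mathcal L\bigl(UQ_+^{j-1/2}\bigr)=(\mathcal LU)Q_+^{j-1/2}
+(4j-2)Q_+^{j-3/2}\Bigl(t\partial_t+r\partial_r+j+\frac r2\,\partial_r\log\Theta+\kappa at\Bigr)U .
\]
The resulting transport equations have the smooth solutions
\[
U_0=\Theta^{-1/2}\exp\Bigl\{-\kappa t\int_0^1a(\exp_ysv)\,ds\Bigr\},\qquad
U_j=-\frac{U_0}{4j-2}\int_0^1s^{j-1}\frac{\mathcal LU_{j-1}}{U_0}(st,\exp_ysv)\,ds .
\]
The function $H=(2\pi)^{-1}\sum_{j=0}^5U_jQ_+^{j-1/2}$ has the same initial data as the impulse response, and $\mathcal LH=(2\pi)^{-1}(\mathcal LU_5)Q_+^{9/2}$. In normal coordinates the metric, its inverse, the function $a$, and each of their derivatives are $O(e^{Cr})$. This follows by differentiating the geodesic and Jacobi equations \cite{Berard}. Hence each derivative of $U_j$ is $O(e^{Ct})$ for $r\le t$.

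Let $Z$ be the difference between $S(t)(\cdot,y)$ and the sum of $H$ over the images of $y$. It has zero initial data. The source $\mathcal LZ$, extended by zero to $t\le0$, has four continuous time derivatives of size $O(e^{Ct})$. The energy estimate gives $\|\partial_t^kZ\|\le Ce^{Ct}$ for $k\le4$. The equation then gives the same bound for $\|\Delta\partial_t^kZ\|$ with $k\le2$, and hence for $\sup_x|\partial_t^kZ|$. After two integrations by parts, $Z$ contributes $O(e^{CR}\omega^{-2})$ to $S[\psi]$.

For the terms of $H$ we use an elementary estimate. If $q(s)\to0$ at infinity and $|q^{(k)}(s)|\le\Lambda s^{1/2-k}$ for $k=0,1,2$, then
\begin{equation}
\Bigl|\int_0^\infty q(s)e^{i\omega s}ds\Bigr|\le C\Lambda\omega^{-3/2}.
\label{endpoint}
\end{equation}
To see this, integrate by parts once, split the integral at $s=1/\omega$, and integrate by parts again on $s>1/\omega$.

Put $t=r+s$. The terms with $j\ge1$ satisfy the hypothesis of Eq.~(\ref{endpoint}) with $\Lambda=Ce^{CR}$. The term $j=0$ is
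\[
\frac{e^{i\omega r}}{2\pi}\int_0^\infty s^{-1/2}h(s)e^{i\omega s}ds,\qquad h(s)=\frac{\psi(r+s)\,U_0(r+s,x)}{\sqrt{2r+s}} ,
\]
where $|h^{(k)}(s)|\le Ce^{CR}(r+s)^{-1/2-k}$ for $k\le2$. Equation (\ref{endpoint}) applies to $s^{-1/2}(h(s)-h(0))$ with $\Lambda=Ce^{CR}r^{-3/2}$. What remains is
\[
\frac{e^{i\omega r}}{2\pi}\sqrt{\frac\pi\omega}\,e^{i\pi/4}h(0)=\frac{e^{i\pi/4}}{\sqrt{8\pi\omega}}\,\psi(r)\sqrt{w_\gamma}\,e^{i\omega r}.
\]
Summing over the at most $Ce^{CR}$ images with $r\le R+1$ proves the first assertion. If $\psi$ is delayed and $r\le1/2$, the integrand is smooth and the whole term is $O(e^{CR}\omega^{-2})$. This proves the second.

\section{Products of four modes}\label{appC}

We prove that $B_m\le Cm\log m$ for large $m$; each of the remaining $B_m$ is finite. Choose an even Schwartz function $\sigma\ge0$ with $\sigma\ge1$ on $[-1,1]$ and with $\hat\sigma$ supported in $(-r_0,r_0)$, where $r_0<1$ is less than half the injectivity radius. The eigenvalues $p_j$ of the operator $\sigma_m$ in Eq.~(\ref{multiplier}) are nonnegative, and are at least $1$ on the range of $\Pi_m$. Since
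\[
\sum_{j,k,l}p_jp_kp_l\Bigl|\int u\,\phi_j\phi_k\phi_l\Bigr|^2=\iint u(x)u^*(y)\,\sigma_m(x,y)^3\,dx\,dy ,
\]
$B_m$ is at most the norm of the operator with kernel $\sigma_m(x,y)^3$.

By Eq.~(\ref{weyl}), $|\sigma_m(x,y)|\le Cm$. By Schur's test the region $d\le2/m$ therefore contributes $O(m)$ to this norm. For $d\ge1/m$, Eq.~(\ref{multiplier}) and Lemma \ref{parametrix} with $\kappa=0$ and $R=1$ give
\[
\sigma_m(x,y)=\frac{2\sqrt m}{(2\pi)^{3/2}}\,\frac{\hat\sigma(d)}{\sqrt J}\,\sin\Bigl(md+\frac\pi4\Bigr)+O(m^{-1/2}d^{-3/2}),
\]
where $J\asymp d$ refers to the shortest ray. After cubing, the error is $O(m^{1/2}d^{-5/2})$, and by Schur's test it also contributes $O(m)$. The cube of the main term is a sum of four kernels
\[
m^{3/2}b(x,y)\,e^{i\nu d(x,y)},\qquad \nu=\pm m,\ \pm3m,\qquad |\nabla^kb|\le C_kd^{-3/2-k}.
\]

We use H\"ormander's theorem on oscillatory integrals \cite{Hormander} in one dimension. It states that the operator with kernel $b(s,s')e^{i\tau\varphi(s,s')}$ has norm $O(|\tau|^{-1/2})$ on $L^2(\mathbb R)$. The bound is uniform when $b$ is supported in a fixed square, $b$ and the real phase $\varphi$ stay bounded in $C^\infty$, and $|\partial_s\partial_{s'}\varphi|\ge c$ on that square.

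Cut each kernel smoothly into dyadic pieces $d\asymp r$ with $1/m\le r\le r_0$. Cut each piece further into products of two discs of radius $cr$, so that every disc is paired with a bounded number of others. On such a product use Fermi coordinates along the geodesic joining the centers, rescaled by $r$. The rescaled phase $d/r$ is bounded in $C^\infty$. Its mixed derivative in the two transverse coordinates has modulus $r/J\asymp1$ at the centers, and so is bounded below on the discs if $c$ is small. Freeze the two longitudinal coordinates, apply the theorem with $\tau=\nu r$, and integrate over the frozen coordinates. Each dyadic piece then has norm at most
\[
Cm^{3/2}r^{-3/2}\cdot r^2\cdot(mr)^{-1/2}=Cm .
\]
There are $O(\log m)$ pieces, which completes the proof of Lemma \ref{cluster}.

\begin{thebibliography}{99}

\bibitem{Schroeder} M. R. Schroeder, Acustica \textbf{4}, 594 (1954); J. Acoust. Soc. Am. \textbf{34}, 1819 (1962); R. H. Lyon, J. Acoust. Soc. Am. \textbf{45}, 545 (1969); J. L. Davy, J. Sound Vib. \textbf{77}, 455 (1981).

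\bibitem{RFW} I. Rozhkov, Y. V. Fyodorov, and R. L. Weaver, \emph{Variance of transmitted power in multichannel dissipative ergodic structures invariant under time reversal}, arXiv:cond-mat/0310400.

\bibitem{LWR} O. I. Lobkis, R. L. Weaver, and I. Rozhkov, J. Sound Vib. \textbf{237}, 281 (2000).

\bibitem{later} S. Kumar, B. Dietz, T. Guhr, and A. Richter, Phys. Rev. Lett. \textbf{119}, 244102 (2017); S. K\"ohnes and T. Guhr, arXiv:2610.25103. For a review see Y. V. Fyodorov and D. V. Savin, arXiv:2606.10957.

\bibitem{Rayleigh} Lord Rayleigh, Philos. Mag. \textbf{10}, 73 (1880). For the ray sum see M. C. Gutzwiller, \emph{Chaos in Classical and Quantum Mechanics} (Springer, New York, 1990).

\bibitem{Sogge88} C. D. Sogge, J. Funct. Anal. \textbf{77}, 123 (1988).

\bibitem{LPS} H. Lapointe, I. Polterovich, and Yu. Safarov, Commun. Partial Differ. Equ. \textbf{34}, 581 (2009); arXiv:0803.4171.

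\bibitem{IR} M. Ingremeau and A. Rivera, \emph{How Lagrangian states evolve into random waves}, arXiv:2011.02943.

\bibitem{open} C. Guillarmou and F. Naud, Am. J. Math. \textbf{136}, 445 (2014); M. Ingremeau, Anal. PDE \textbf{10}, 765 (2017).

\bibitem{damped} J. Sj\"ostrand, Publ. Res. Inst. Math. Sci. \textbf{36}, 573 (2000); N. Anantharaman, Geom. Funct. Anal. \textbf{20}, 593 (2010); E. Schenck, Commun. Math. Phys. \textbf{300}, 375 (2010).

\bibitem{DJN} S. Dyatlov, L. Jin, and S. Nonnenmacher, J. Am. Math. Soc. \textbf{35}, 361 (2022); arXiv:1906.08923.

\bibitem{Hormander} L. H\"ormander, Acta Math. \textbf{121}, 193 (1968); Ark. Mat. \textbf{11}, 1 (1973). See also C. D. Sogge, \emph{Fourier Integrals in Classical Analysis} (Cambridge University Press, Cambridge, 1993), Chaps.~2 and 4.

\bibitem{Kifer} Y. Kifer, Trans. Am. Math. Soc. \textbf{321}, 505 (1990); L.-S. Young, Trans. Am. Math. Soc. \textbf{318}, 525 (1990). The case of geodesic flows is reviewed in N. Anantharaman, arXiv:0904.1736, Sec.~3.

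\bibitem{Zygmund} C. Fefferman, Isr. J. Math. \textbf{15}, 44 (1973); A. Zygmund, Studia Math. \textbf{50}, 189 (1974).

\bibitem{HL} G. H. Hardy and J. E. Littlewood, Q. J. Math. \textbf{6}, 304 (1935).

\bibitem{FS} R. L. Frank and J. Sabin, Adv. Math. \textbf{317}, 157 (2017); arXiv:1608.08299.

\bibitem{short} J. A. Hart, T. M. Antonsen, and E. Ott, Phys. Rev. E \textbf{80}, 041109 (2009).

\bibitem{Berard} P. B\'erard, Math. Z. \textbf{155}, 249 (1977).

\end{thebibliography}

\end{document}
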